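# ZOOM: Parallel Execution of a Two-Token Automated Market Maker without Sharding

Claude

*Autonomous unpublished manuscript*

## Abstract

Every trade on an *Automated Market Maker* (*AMM*) is priced at the reserves left by the previous one, and its price limit decides whether it takes place at all. AMMs are therefore treated as non-parallelizable, and proposals to scale them shard the pool or batch its orders. We show when such changes to the market are unnecessary.

Consider one two-token pool with any convex curve, a $W$-bit reserve, and fixed-rate fees that are paid out to liquidity providers. We present *ZOOM*, a deterministic algorithm that executes a block of $m$ exact-input swaps, in both directions and with arbitrary limits, in depth $O(W^2\log^2 m)$ and polynomial work. The outcome is exactly that of sequential execution in the given order. The work falls to $O(mW\log^2 m)$ if all orders fix the amount of the same token. The same work suffices for exact-input swaps on a constant-product pool if the engine may choose the direction of rounding.

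For arbitrary orders on a constant-product pool, the depth grows by a factor of $1+\rho$, where $\rho$ is the volume of exact-output sells relative to the reserve. Unless the iteration of every circuit can be sped up polynomially, the exponent of $\rho$ cannot be lowered, and two shards joined by split trades are inherently sequential. All results are asymptotic.

## 1 Introduction

A blockchain that executes transactions in parallel gains little when most of them use one contract. A leading example is the AMM, which exchanges two tokens against a pool of reserves. Each trade reads and changes the reserves, so current engines run the trades of a pool one after another.

Chen, Vaisman and Eyal [2] measured this bottleneck on Sui and Solana. They take the pool to be non-parallelizable and replace it with SAMM, a set of smaller pools called *shards*. This fragments liquidity, and a new fee function is needed to keep traders from splitting their trades. Their incentive theorems assume small trades, perfect arbitrage and myopic liquidity providers. Other approaches also change the market, or depend on guessing outcomes correctly (§2).

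We ask the question that precedes these designs: *Is a pool inherently sequential?* It is, if the engine must treat each transaction as an indivisible unit. But a chain of dependencies alone proves little. Running sums have one too, and parallel prefix computes them in logarithmic depth. An engine that did the same for a pool would need no new mechanism, since every participant would receive what she receives today.

The obstacle is the *price limit*. An order fails if the price is worse than its sender allows. A change of one unit in the reserve can flip an order, which moves the reserve by a large amount and flips others. Already $W$ orders can produce a different pattern of successes at each of $2^W$ reserves. So we can neither approximate the effect of a sequence of orders nor list its cases.

We model a two-token pool with an arbitrary convex curve and four order types: buy or sell, with exact input or exact output (§3). As in [2], fees are paid out and do not enter the reserves. An adversary chooses the orders and their sequence.

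ZOOM (§4) starts hypothetical executions from a sparse set of reserves near every limit. An execution that stays far from all limits can be reused from any nearby starting point. ZOOM chains such executions until each comes closer to some limit, then halves the scale and repeats. After $O(W)$ halvings it has the true execution.

Reuse requires that orders do not stretch the distance between two reserves by much. Three of the four types never do, and this gives the following bounds for a block of $m$ orders (§5).

| Curve | Orders | Outcome | Depth | Work |
|---|---|---|---|---|
| any | all fix the amount of token A | exact | $O(W\log m)$ | $O(mW\log^2 m)$ |
| any | no exact-output sells | exact | $O(W^2\log^2 m)$ | $O(m^3W^2\log^2 m)$ |
| constant product | all exact-input | rounded up or down | $O(W\log m)$ | $O(mW\log^2 m)$ |
| constant product | arbitrary | exact | $O((1+\rho)W^2\log^2 m)$ | polynomial |

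Here the *turnover* $\rho$ is the total amount requested by exact-output sells, divided by the smallest reserve of that token during the block.

We then show that the fourth type is a real obstacle (§6). A constant-product pool with exact-output orders can iterate any Boolean circuit. Under the assumption behind time-lock puzzles, the worst-case depth is thus linear in the turnover, up to factors of $\rho^{o(1)}\mathrm{poly}(W,\log m)$. Two shards can iterate a circuit through split trades, even at negligible volume and with the order types of the first row.

In summary, our contributions are: (1) a parallel algorithm for one-dimensional recurrences that branch on thresholds and have bounded expansion, (2) exact parallel execution of a pool with any convex curve, (3) near-linear work in the two cases above, and (4) conditional lower bounds for exact-output orders and for split trades.

These results concern what is possible in principle. We have not implemented ZOOM, and its overhead is too large to beat a serial pass on today's validators (§7).

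## 2 Related Work

Most work on scaling exchanges alters their semantics. SAMM [2] runs independent pools and reports throughput gains of 5x on Sui and 16x on Solana without changing the execution engine. SPEEDEX [14] clears a block at common prices. Groundhog [15] makes transactions commute, and supports an AMM by queuing orders for a later transaction to apply. We keep the contract and change the engine.

Optimistic engines such as Block-STM [3] preserve the given order and re-execute transactions that conflict. The closest system to ours is RapidLane [11]. It defers updates to a bounded counter, predicts whether each bound check will pass, and re-executes after a wrong prediction. ZOOM resolves all checks on such a counter with a worst-case guarantee.

Parallel prefix [9, 10] evaluates a recurrence when compositions of its steps have short descriptions. This covers a constant-product pool without limits or rounding, whose steps are fractional linear maps. With limits, tabulating compositions costs $2^W$ work per order. Gonzalez et al. [4] parallelize smooth recurrences whose perturbations decay, and identify expansion as the obstacle for their method. Our recurrences are discontinuous, and their perturbations need not decay. On the negative side, Karloff and Ruzzo [7] show that iterated remainders and superincreasing knapsacks are P-complete. Their numbers are as long as the simulated circuit, which leaves open the case of long blocks and short words. We know of no earlier algorithm for this case with depth $\mathrm{poly}(W,\log m)$ and work $\mathrm{poly}(W,m)$, even for a bounded counter.

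We use several known ideas. Pointer jumping is due to Wyllie [17]. Keeping information only near marked positions, at geometrically decreasing scales, appears in compressed text indexes [8]. Tabulating a recurrence on a grid around an approximate solution goes back to Nievergelt [13]. Our lower bounds combine a digit encoding of circuits in the style of [7] with the use of expansion to shift digits [12]. We use standard facts on parallel algorithms and P-completeness [5, 6].

## 3 Model

We consider a single pool and a sequence of orders that consensus has already fixed.

**The Pool.** The pool holds *token A* and *token B*. Its state is its *reserve* of token A, an integer $x\in X=\{1,\dots,U\}$ with $U=2^W$. Its reserve of token B is $\Phi(x)$, where the *curve* $\Phi:[1,U]\to(0,\infty)$ is continuous, convex and strictly decreasing. A *constant-product* pool has $\Phi(x)=k/x$ for a positive integer $k$.

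Following [2], fees go directly to the liquidity providers. So do rounding remainders. A fixed-rate fee only changes the constants in an order, so we state all amounts net of fees.

**Orders.** An order buys or sells token A. It carries two positive integers, an amount $a$ of token A and an amount $b$ of token B. One is fixed and the other is the limit. At reserve $x$, the order calls for the new reserve $G(x)$ below.

| Type | The trader | $G(x)$ | Limit |
|---|---|---|---|
| exact-input sell | pays $a$ | $x+a$ | $\Phi(x)-\Phi(G(x))\ge b$ |
| exact-output buy | receives $a$ | $x-a$ | $\Phi(G(x))-\Phi(x)\le b$ |
| exact-input buy | pays $b$ | $\Phi^{-1}(\Phi(x)+b)$ | $x-G(x)\ge a$ |
| exact-output sell | receives $b$ | $\Phi^{-1}(\Phi(x)-b)$ | $G(x)-x\le a$ |

The order *succeeds* if $G(x)$ exists in $[1,U]$ and the limit holds. The reserve then becomes $\lceil G(x)\rceil$, rounded in the pool's favor. Otherwise the reserve stays at $x$. We call the first two types *A-exact*.

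**Blocks and Executions.** A *block* is an initial reserve $x_0$ and a sequence of $m\ge2$ orders. We write $G_t$ for the map of order $t$ and $S_t\subseteq X$ for the set of reserves at which it succeeds. The *execution* is the sequence $x_1,\dots,x_m$ of reserves obtained by applying the orders in turn. As in [2], traders have sufficient funds. Once the execution is known, the payment of each order can be computed independently.

**The Machine.** We use a parallel random-access machine with concurrent reads and words of $O(W+\log m)$ bits. The numbers $a$, $b$ and $k$ have $O(W)$ bits. A word operation costs one unit, and so does applying one order to one given reserve. *Work* is the total cost and *depth* is the number of parallel steps. With $P$ processors the running time is $O(\text{work}/P+\text{depth})$ [6].

**Threat Model and Our Goal.** An adversary who knows the algorithm chooses the block. Our goal is to compute its execution with small depth. An engine that does so leaves all payments, and hence all incentives, as they are in the sequential pool.

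## 4 ZOOM: Parallel Execution with Thresholds

We first isolate the structure that the algorithm needs (§4.1). We then define the tables it maintains (§4.2) and show how to refine them (§4.3). Complete proofs are in Appendix A.

### 4.1 Threshold Systems

**Definition 1.** A *threshold system* consists of an interval $Y$ of at most $2^W$ integers, a state $x_0\in Y$, and steps $t=1,\dots,m$. Step $t$ has two maps $f_t^-,f_t^+:Y\to Y$ and a *threshold* $\theta_t\in\mathbb Z+\frac12$ within distance $\frac12$ of $Y$. It sends $x$ to $f_t^\sigma(x)$, where $\sigma$ is the sign of $x-\theta_t$. For an integer $\Lambda\ge1$, the system is *$\Lambda$-stable* if every composition $f_t^{\sigma_t}\circ\dots\circ f_s^{\sigma_s}$ of consecutive steps is $\Lambda$-Lipschitz.

Stability compares only trajectories that take the same branches. Trajectories that a threshold separates may diverge arbitrarily.

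The sequence of signs along a trajectory is its *itinerary*. An *evaluation* applies the composition for a given itinerary to a given state. ZOOM reduces the task of finding the itinerary to evaluations, which involve no branching.

### 4.2 Desired Properties

Add a step $0$ with identity maps and $\theta_0=x_0+\frac12$. A *point* $(t,x)$ is a state $x$ just before step $t$, for $0\le t\le m+1$. Its *gap* is $|x-\theta_t|$, and points at time $m+1$ have gap $0$.

A *leg* is the trajectory of a point for one or more steps. Its *length* is the number of steps, and its *end gap* is the gap of its last point. Its *clearance* is the smallest gap among its points other than the first and the last, or $\infty$ if there are none. A leg with large clearance can be reused.

**Lemma 2 (Borrowing).** *In a $\Lambda$-stable system, let $p$ and $q$ be points with the same time and sign, at distance at most $\varepsilon/\Lambda$. Suppose $q$ has a leg with clearance $c>\varepsilon$ and end gap $\gamma$. Then the leg of $p$ of the same length has the same itinerary, clearance at least $c-\varepsilon$, and end gap at most $\gamma+\varepsilon$.*

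We say that $p$ *borrows* the leg of $q$. This costs one evaluation.

We store legs only for a few points near each threshold. For a *radius* $r\ge\frac12$, set

$$n=\lceil\log_2(m+1)\rceil,\qquad \varepsilon_r=\frac{r}{8(n+1)},\qquad h_r=\max\Big\{1,\Big\lfloor\frac{\varepsilon_r}{2\Lambda}\Big\rfloor\Big\}.$$

The *net* $\mathcal N_r$ consists of the points at times $0,\dots,m$ whose gap is at most $r$ and has the form $\frac12+jh_r$ for an integer $j\ge0$. Since $h_r\ge\varepsilon_r/(4\Lambda)$, it has $O(\Lambda m\log m)$ points.

Take any point with time at most $m$ and gap at most $r$. Moving it toward its threshold by at most $h_r-1\le\varepsilon_r/(2\Lambda)$ reaches a net point with the same sign. We call this its *anchor*.

**Definition 3.** An *$r$-table* assigns to every point of $\mathcal N_r$ a leg with clearance at least $r/4$ and end gap at most $3r/4$.

The first property lets other points borrow the leg. The second ensures that the leg ends where there is another leg to borrow.

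### 4.3 The Algorithm

ZOOM starts with $r=2^{W+1}$ and gives every point of $\mathcal N_r$ its leg of length one. While $r>\frac12$, it performs the following $n+1$ rounds. Each round reads the legs left by the previous one.

1. In rounds $i=1,\dots,n$, consider all stored legs in parallel. If a leg has end gap greater than $r/4+(i-\frac12)\varepsilon_r$, its last point borrows the leg of its anchor, and the result is appended.
2. In round $n+1$, every point of $\mathcal N_{r/2}$ borrows the leg of its anchor in $\mathcal N_r$. Then $r$ is halved.

The output is the itinerary stored for $(0,x_0)$.

**Lemma 4 (Halving).** *In a $\Lambda$-stable system, these $n+1$ rounds turn an $r$-table into an $(r/2)$-table.*

*Proof Sketch.* After round $i$, every leg has either come close to a threshold or reached length $2^i$. A leg may consist of many borrowed pieces, but each round costs only $\varepsilon_r$ in clearance and end gap. The total loss is $r/8$, which the next table can afford. ∎

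**Theorem 5.** *ZOOM computes the itinerary of a $\Lambda$-stable threshold system in $O(W\log m)$ rounds, each consisting of $O(\Lambda m\log m)$ independent evaluations. Its other operations take $O(\Lambda mW\log^2 m)$ work and $O(W\log m)$ depth.*

*Proof Sketch.* At radius $\frac12$ every end gap is below $\frac12$, which is possible only at the end of the block. ∎

## 5 Analysis of a Single Pool

A block gives rise to a threshold system (§5.1), which yields exact execution for every curve (§5.2). For the constant-product curve we obtain more explicit bounds (§5.3). Complete proofs are in Appendices B and C.

### 5.1 Orders as Threshold Steps

**Lemma 6.** *The set $S_t$ is an initial segment of $X$ for a sell and a final segment for a buy, possibly empty. Unless order $t$ is an exact-output sell, $x\mapsto\lceil G_t(x)\rceil$ is $1$-Lipschitz on $S_t$.*

*Proof Sketch.* Token A is cheaper at a larger reserve. A fixed payment therefore removes more of it there, which brings two reserves closer together. ∎

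Compositions of rounded maps on an arbitrary curve have no evident closed form. We can still evaluate them in parallel.

**Lemma 7.** *In a $\Lambda$-stable system whose maps cost $O(1)$ each, an evaluation, with all its intermediate states, takes $O(\Lambda m^2W)$ work and $O(W\log m)$ depth.*

*Proof Sketch.* Given all states to within $R$, tabulate each map on $O(\Lambda m)$ nearby grid points. Composing the tables gives all states to within $R/2$. ∎

### 5.2 Exact Execution

An exact-output sell does stretch distances. Let $\Delta=\max\{1,\max_t|x_t-x_0|\}$. For such an order, let $\lambda_t\ge1$ be the least number for which $G_t$ is $\lambda_t$-Lipschitz on $S_t\cap[x_0-2\Delta,x_0+2\Delta]$. For other orders let $\lambda_t=1$. Define

$$\tau_t=\min\{1,\ln\lambda_t\},\qquad \tau=\sum_{t=1}^m\tau_t .$$

On a smooth curve, $G_t'(x)$ is the ratio of the marginal prices before and after the trade. So $\tau$ measures the total price impact of the exact-output sells.

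**Theorem 8.** *For every curve and every block, the execution can be computed exactly and deterministically within the following bounds.*

1. *If all orders are A-exact: depth $O(W\log m)$ and work $O(mW\log^2 m)$.*
2. *If no order is an exact-output sell, in particular if all are exact-input: depth $O(W^2\log^2 m)$ and work $O(m^3W^2\log^2 m)$.*
3. *In general: depth $O((1+\tau)W^2\log^2 m)$ and work polynomial in $m$ and $W$. The algorithm need not know $\tau$.*

*Proof Sketch.* In the first two cases the system is $1$-stable. An evaluation is one addition in the first case and uses Lemma 7 in the second. In the third case, a part of the block with total impact below $1$ is $O(m)$-stable, and we execute such parts one after another. ∎

The proof of the first case uses only that each step adds a constant on an initial or final segment of $X$ and otherwise does nothing. It therefore also covers a bounded counter, such as an account that rejects overdrafts.

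### 5.3 Constant-Product Pools

Let $V$ be the sum of $b$ over all exact-output sells in the block, successful or not. The *turnover* is $\rho=V/\min_{0\le t\le m}\Phi(x_t)$.

**Corollary 9.** *On a constant-product pool, $\tau\le12\rho$. Hence every block can be executed exactly with depth $O((1+\rho)W^2\log^2 m)$ and polynomial work.*

For scale, the average trade in the data of [2] takes less than $0.036\%$ of a reserve. At that size, one unit of turnover is more than 2,700 trades.

For exact-input swaps we can reach near-linear work by relaxing the rounding. A *faithful execution* follows all rules of §3, except that a successful order may set the reserve to either $\lfloor G(x)\rfloor$ or $\lceil G(x)\rceil$. Every order still succeeds or fails exactly as its limit dictates at the reserve it meets. Rounding down gives a buyer one more smallest unit of token A, and may change the outcomes of later orders.

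**Theorem 10.** *For exact-input orders on a constant-product pool, a deterministic algorithm computes a faithful execution with depth $O(W\log m)$ and work $O(mW\log^2 m)$.*

*Proof Sketch.* Without rounding, a leg acts as a nonnegative $2\times2$ matrix, so an evaluation has constant cost. We run ZOOM on real states down to radius $O(\log m)$ and then round. The clearance of the legs prevents rounding from changing any decision. ∎

## 6 Limits of Parallelization

We show that the dependence on turnover is needed (§6.1) and that the results do not extend to two pools (§6.2). Complete proofs are in Appendix D.

Let $C$ be a Boolean circuit from $\{0,1\}^\kappa$ to itself with fan-in at most two. Its size $s$ counts inputs, gates and outputs. We write $C^T$ for its $T$-fold iterate.

**Assumption 11.** *For no $\eta>0$ is there an algorithm that computes $C^T(u)$, for all $C$, $u$ and $T$, with depth $T^{1-\eta}\,\mathrm{poly}(s)$ and work $\mathrm{poly}(s,T)$.*

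Such an algorithm would speed up repeated squaring and iterated hashing, breaking the time-lock puzzles and delay functions built on them [1, 16].

### 6.1 Exact-Output Orders

**Theorem 12.** *For all $C$, $u$ and $T$, there is a constant-product pool with $W=O(s)$ and a block of $O(sT)$ exact-output orders, with turnover $O(sT)$, whose final reserve encodes $C^T(u)$. Under Assumption 11, for no $\eta>0$ can all blocks on constant-product pools be executed with depth $(1+\rho)^{1-\eta}\,\mathrm{poly}(W,\log m)$ and polynomial work.*

*Proof Sketch.* Buys with limits read the digits of the reserve from high to low and evaluate $C$. This leaves the result in the lowest digits. Exact-output sells stretch it back to the highest ones. ∎

The buys alone evaluate a circuit once. So, as in [7], execution is P-hard when $W$ is unbounded, and the depth in Theorem 8 cannot be made polylogarithmic in $W$ with polynomial work unless $\mathrm{NC}=\mathrm P$.

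### 6.2 Split Trades

Consider two shards of the same token pair. A *split trade* is a pair of exact-output buys, one on each shard and each with its own limit, that takes effect only if both succeed.

**Theorem 13.** *For all $C$, $u$ and $T$, there are two constant-product shards with $W=O(s+\log T)$ and a sequence of $m=O(sT)$ A-exact orders and split trades whose final reserves encode $C^T(u)$. The total amount of token A requested is below a $2^{-s}$ fraction of either reserve. Under Assumption 11, for no $\eta>0$ can all such sequences be executed with depth $m^{1-\eta}\,\mathrm{poly}(W)$ and polynomial work.*

*Proof Sketch.* A split trade copies a low digit of one reserve to a high digit of the other, which replaces the stretching. ∎

SAMM discourages split trades because they multiply the load. Theorem 13 gives a second reason. A-exact orders on one pool parallelize with near-linear work, and split trades across two pools can destroy this parallelism.

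## 7 Conclusion

A two-token pool that pays out its fees is not inherently sequential under exact-input swaps, whatever its curve and whatever the limits. With all four order types on a constant-product pool, the depth is governed by the turnover of exact-output sells, and under Assumption 11 this cannot be avoided.

Three limitations remain. First, pools that reinvest fees, such as Uniswap v2, have a two-dimensional state and are not covered. Neither are the intermediate roundings of particular deployed contracts. Second, liquidity changes and trades across pools must be run between calls to ZOOM. Third, the work exceeds that of a serial pass by a factor of $W\log^2 m$ in the best cases, and by much more for general curves. Reducing this overhead is the main step toward a practical engine.

## A Correctness of ZOOM

### A.1 Proof of Lemma 2

The two trajectories take the same first branch. Suppose they have taken the same branches at all times before $t$. By stability, their states at time $t$ differ by at most $\varepsilon$, and so do their gaps. If $t$ is not the last time of the leg, the trajectory of $q$ has gap at least $c>\varepsilon$. Both states then lie on the same side of $\theta_t$ and take the same branch. All three claims follow by induction. ∎

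### A.2 Proof of Lemma 4

Write $\varepsilon=\varepsilon_r$, so that $(n+1)\varepsilon=r/8$. We use only the following two facts, which we will need again in Appendix C.

- **(F1)** A leg extended in round $i$ had end gap greater than $r/4+(i-1)\varepsilon$. A leg not extended had end gap at most $r/4+i\varepsilon$.
- **(F2)** A point that borrows has the same time and sign as its anchor, and lies within $\varepsilon/\Lambda$ of it.

We claim that after round $i$, for $0\le i\le n$, every point of $\mathcal N_r$ holds a leg such that

- (a) its clearance is at least $r/4-i\varepsilon$,
- (b) its end gap is at most $3r/4+i\varepsilon$, and
- (c) its end gap is at most $r/4+i\varepsilon$, or its length is at least $2^i$.

For $i=0$ this follows from Definition 3. Let $i\ge1$. A leg that is not extended keeps (a) and (b), and satisfies (c) by (F1).

Consider a leg that is extended, and let $p$ be its last point. By (F1) and (c), the leg has length at least $2^{i-1}$. The gap of $p$ exceeds $r/4$, so its time is at most $m$. By (b) the gap is at most $7r/8$, so $p$ has an anchor $q$. The leg of $q$ has clearance at least $r/4-(i-1)\varepsilon>\varepsilon$, and Lemma 2 applies by (F2).

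The inner points of the new leg are those of the old leg, the point $p$, and those of the borrowed leg. All have gap at least $r/4-i\varepsilon$, which gives (a). The new end gap exceeds that of the leg of $q$ by at most $\varepsilon$, which gives (b). For (c), apply the induction hypothesis to $q$. If its leg has end gap at most $r/4+(i-1)\varepsilon$, the new end gap is at most $r/4+i\varepsilon$. Otherwise its length is at least $2^{i-1}$, and the new length is at least $2^i$. This proves the claim.

A leg of length at least $2^n\ge m+1$ ends at time $m+1$ and has end gap $0$. So after round $n$, all legs have end gap at most $r/4+n\varepsilon$ and clearance at least $r/4-n\varepsilon>\varepsilon$. By Lemma 2, the legs borrowed in round $n+1$ have clearance at least $r/8$ and end gap at most $3r/8$. They form an $(r/2)$-table. ∎

### A.3 Proof of Theorem 5

Every gap is at most $2^W$, and a leg of length one has infinite clearance. So the initial legs form a $2^{W+1}$-table. After $W+2$ applications of Lemma 4 we have a $\frac12$-table. The point $(0,x_0)$ has gap $\frac12$ and belongs to $\mathcal N_{1/2}$. Its leg has end gap at most $\frac38$. Every point with time at most $m$ has gap at least $\frac12$, so this leg is the whole trajectory.

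There are $(W+2)(n+1)$ rounds, each with at most one evaluation per net point. We index net points by time, sign and $j$, so finding an anchor takes $O(1)$ operations.

A leg is stored as its last point and a pointer to its itinerary. An itinerary is either a single sign, or a record holding two earlier itineraries and the time at which they meet. Borrowing copies a pointer and appending creates one record. Records are thus nested to depth $O(W\log m)$. To write out an itinerary, each time step descends through the records independently, for $O(W\log m)$ depth and $O(mW\log m)$ work in total. ∎

## B Exact Execution

### B.1 Proof of Lemma 6

By convexity, $D_d(x)=\Phi(x)-\Phi(x+d)$ is non-increasing in $x$ for every $d>0$.

An exact-input sell succeeds exactly when $x+a\le U$ and $D_a(x)\ge b$. An exact-output buy succeeds exactly when $x-a\ge1$ and $D_a(x-a)\le b$. These conditions define an initial and a final segment, respectively, and both maps are translations.

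Suppose an exact-input buy succeeds at $x$, with $d=x-G(x)\ge a$, and let $x'>x$. Then $\Phi(x')+b$ lies between $\Phi(x')$ and $\Phi(G(x))$, so $G(x')$ exists and exceeds $G(x)$. Also $D_d(x'-d)\le D_d(x-d)=b$, so $G(x')\le x'-d$. Hence the order succeeds at $x'$, and

$$0\le G(x')-G(x)\le x'-x .$$

Since $x'-x$ is an integer, the same inequalities hold for $\lceil G\rceil$.

Suppose an exact-output sell succeeds at $x$, with $d=G(x)-x\le a$, and let $x'<x$. Then $D_d(x')\ge D_d(x)=b$. So $G(x')$ exists and is at most $x'+d$, and the order succeeds at $x'$. ∎

### B.2 Proof of Lemma 7

Write out the itinerary as in §A.3, and let $f_1,\dots,f_\ell$ be its maps, omitting step $0$, so that $\ell\le m$. Given $z_0$, we want all states $z_t=f_t(z_{t-1})$. We maintain estimates $c_t\in Y$ with $|c_t-z_t|\le R$. Initially $R=2^W$ and the estimates are arbitrary.

Let $h=\lfloor R/(2\Lambda m)\rfloor+1$, and let $\mathrm{rd}$ round down to the grid $\min Y+h\mathbb Z$. Define $\tilde z_0=z_0$ and $\tilde z_t=\mathrm{rd}(f_t(\tilde z_{t-1}))$. Each rounding moves the state by at most $R/(2\Lambda m)$. Insert the roundings one at a time, from first to last. By stability, each changes the state at time $t$ by at most $R/(2m)$. Therefore

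$$|\tilde z_t-z_t|\le R/2 .$$

In particular, $\tilde z_t$ belongs to the set $Y_t$ of grid points of $Y$ within $2R$ of $c_t$. This set has at most $8\Lambda m+1$ elements. Let $Y_0=\{z_0\}$, and tabulate $\mathrm{rd}\circ f_t$ as a map from $Y_{t-1}$ to $Y_t\cup\{\bot\}$, where $\bot$ absorbs all other values. Two tables compose in $O(\Lambda m)$ work and constant depth. Parallel prefix [10] thus gives all $\tilde z_t$ in $O(\Lambda m^2)$ work and $O(\log m)$ depth.

Take the $\tilde z_t$ as the new estimates and halve $R$. After $W+1$ repetitions $R<1$, and the estimates are exact. ∎

### B.3 Proof of Theorem 8

By Lemma 6, binary search finds every $S_t$ in $O(mW)$ work and $O(W)$ depth.

For an integer interval $I$, let $\pi_I$ send an integer to the nearest element of $I$. This map is $1$-Lipschitz. For a *window* $Y\subseteq X$, we define a threshold system on $Y$ as follows. If $S_t\cap Y$ is empty, both maps of step $t$ are the identity and the threshold is arbitrary. Otherwise $\theta_t$ separates $S_t\cap Y$ from the rest of $Y$, the map on the failing side is the identity, and the map on the succeeding side is

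$$x\mapsto\pi_Y\big(\lceil G_t(\pi_{S_t\cap Y}(x))\rceil\big).$$

If the execution stays in $Y$, it is the trajectory of this system.

*Case 1.* Take $Y=X$. The system is $1$-stable by Lemma 6. The projections are inactive along any leg, so two legs with the same itinerary have the same displacement. Borrowing is therefore one addition. Theorem 5 gives the itinerary within the stated bounds, and prefix sums give the reserves.

*Case 2.* Again take $Y=X$ and $\Lambda=1$, and evaluate with Lemma 7. There are $O(W\log m)$ rounds, each of depth $O(W\log m)$. There are $O(mW\log^2 m)$ evaluations, each of work $O(m^2W)$. One last evaluation gives the reserves.

*Case 3.* Let $Y^{(j)}=X\cap[x_0-2^j,x_0+2^j]$ for $0\le j\le W$. Let $j^*$ satisfy $\Delta\le2^{j^*}<2\Delta$. The execution stays in $Y^{(j^*)}$, and on this window both maps of step $t$ satisfy

$$|f(x)-f(x')|\le\lambda_t|x-x'|+1 .$$

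Call a run of consecutive orders *light* if its values $\tau_t$ sum to less than $1$. The product of its $\lambda_t$ is then less than $e$. Hence any composition within it sends distinct integers $x,x'$ to states at distance at most

$$e(|x-x'|+m)\le3(m+1)|x-x'| .$$

So a light run is $3(m+1)$-stable on $Y^{(j^*)}$.

The algorithm works in phases. A phase starts from the last known reserve. In parallel, for every window $Y^{(j)}$ containing this reserve and every $\ell$, it applies ZOOM and Lemma 7 with $\Lambda=3(m+1)$ to the next $\ell$ orders. An attempt is abandoned if an anchor is missing or an evaluation returns $\bot$. Every remaining attempt is checked by applying each order, in parallel, to the reserve claimed to precede it. The phase keeps the longest attempt that passes. If none passes, it executes one order directly.

The checks make the output correct. Each phase executes at least one order, and at least the longest light run at its starting position. So two consecutive phases cover a run that is not light, and there are at most $2\tau+1$ phases. A phase has depth $O(W^2\log^2 m)$ and polynomial work, and there are at most $m$ phases. ∎

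### B.4 Proof of Corollary 9

Let $x_{\max}=\max_t x_t$ and $y_{\min}=k/x_{\max}$. Since $\Delta\le x_{\max}$, every $x\le x_0+2\Delta$ has $y=k/x\ge y_{\min}/3$.

An exact-output sell has $G(x)=kx/(k-bx)$ and $G'(x)=(y/(y-b))^2$. If $b\le y_{\min}/6$, then

$$\ln G'(x)\le\frac{2b}{y-b}\le\frac{12b}{y_{\min}} .$$

If $b>y_{\min}/6$, then $\tau_t\le1\le12b/y_{\min}$. Summing gives $\tau\le12\rho$, and Theorem 8 completes the proof. ∎

## C Proof of Theorem 10

**Real states.** Choose $\theta_t$ so that $S_t$ consists of the elements of $X$ below it for a sell, and above it for a buy. For a real state $z\in[\frac12,U+\frac12]$ with $z\ne\theta_t$, let step $t$ apply $G_t$ without rounding on the succeeding side, and the identity on the other side.

The maps $z\mapsto z+a$ and $z\mapsto kz/(k+bz)$ are $1$-Lipschitz for $z>0$. A state on the succeeding side lies within $\frac12$ of an element of $S_t$, so its image stays in $[\frac12,U+\frac12]$. Lemma 2 holds for real states with $\Lambda=1$, by the same proof. We keep the integer nets. All legs below start at integers and have positive clearance, so no step is applied at a threshold.

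**Precision.** A successful sell, a successful buy and a failed order act as the fractional linear maps with matrices

$$\begin{pmatrix}1&a\\0&1\end{pmatrix},\qquad\begin{pmatrix}k&0\\b&k\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&1\end{pmatrix}.$$

With each itinerary we store its matrix product in floating point, with unit roundoff $\mu$. Appending costs one multiplication of matrices. All entries are nonnegative, so each computed entry is its true value times a factor between $(1-\mu)^{2m}$ and $(1+\mu)^{2m}$, however the product is bracketed.

We compute the last state of a leg by applying its matrix to its first state. The error is $O(m\mu U)$. Mantissas and exponents of $O(W+\log m)$ bits make it at most

$$\zeta=\frac1{4(k+1)} .$$

The *rounded end* of a leg is the element of $X$ nearest to the computed last state. It lies within $\frac12+\zeta<1$ of the true one.

**Halving.** Let $r^*$ be the least power of two with $\varepsilon_{r^*}\ge1$, so $24\le r^*=O(\log m)$. Start from legs of length one at radius $\max\{2^{W+1},r^*\}$, and halve until the radius is $r^*$. In the test we use the computed end gap, and when extending a leg we use the anchor of its rounded end.

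Every halving has $\varepsilon_r\ge2$ and $r\ge48$. Fact (F1) holds because $\zeta\le\varepsilon_r/2$. An extended leg has end gap between $r/4$ and $7r/8$, so its rounded end has the same sign and gap at most $r$. The anchor of the rounded end lies within $1+\varepsilon_r/2\le\varepsilon_r$ of the true last state, which is (F2). The proof of Lemma 4 therefore applies. We obtain an $r^*$-table with $O(mW\log^2 m)$ work and $O(W\log m)$ depth.

**Linking.** Since $h_{r^*}=1$, the net contains every integer point with time at most $m$ and gap at most $r^*$. The rounded end of each leg has gap at most $3r^*/4+1\le r^*$. So it is a net point or lies at time $m+1$.

Link every net point to the rounded end of its leg. Pointer jumping finds the chain of legs from $(0,x_0)$ to time $m+1$, with $O(m\log^2 m)$ work and $O(\log m)$ depth. Write out their itineraries, and compute all their real states to within $\zeta$ by prefix products.

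**Rounding.** Consider one leg of the chain. Its successful buys divide its states into groups, and the states in a group differ by known integers. We make all states integers by shifting each group by a common amount of at most $\frac12+\zeta$:

- The first group is already integral and is not moved.
- The last group is moved so that the leg finishes at its rounded end.
- Any other group is moved so that its first state becomes the integer nearest to its computed value.

If the leg has only one group, its last state is an integer and equals its rounded end, so the rules agree. Prefix sums give the resulting integers. Consecutive legs fit together, and we obtain one sequence $x_0,x_1,\dots,x_m$.

We show by induction that this sequence is a faithful execution. Suppose $x_{t-1}\in X$, and let $z,z'$ be the real states before and after order $t$ on its leg. Either $z$ starts the leg and equals $x_{t-1}$, or its gap is at least $r^*/4>1$. In both cases $x_{t-1}$ and $z$ lie on the same side of $\theta_t$. So the order succeeds at $x_{t-1}$ exactly when it succeeds on the leg.

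After a failure or a sell, $z$ and $z'$ are in the same group, and $x_t$ is exactly the prescribed reserve. For a successful buy, $G_t'(\xi)=k^2/(k+b\xi)^2\le k/(k+1)$ for all $\xi\ge\frac12$. Hence

$$|x_t-G_t(x_{t-1})|\le|x_t-z'|+|G_t(z)-G_t(x_{t-1})|\le\Big(\frac12+\zeta\Big)\Big(2-\frac1{k+1}\Big)<1 .$$

So $x_t$ is the floor or the ceiling of $G_t(x_{t-1})\in[1,U]$, and it lies in $X$. ∎

## D Lower Bounds

### D.1 Evaluating a Circuit with Buys

**Normal form.** We rewrite $C$ as a network of $d=O(s)$ nodes in topological order. Node $j$ has a *digit* $\delta_j\in\{0,1,2\}$. The digits of the first $\kappa$ nodes are the input bits. Every other node has one or two incoming wires, and its digit counts those that come from nodes with digit $0$.

If we read digit $0$ as "true", every non-input node computes the NOR of its predecessors. Since NOR is universal, we can arrange that the last $\kappa$ nodes each have one incoming wire and no outgoing wire, and that their digits are the output bits.

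Set

$$w_j=4^{d-j},\qquad Z=4^d,\qquad F=\sum_{j>\kappa}\mathrm{indeg}(j)\,w_j,\qquad\langle u\rangle=\sum_{i=1}^{\kappa}u_i4^{\kappa-i}.$$

**The program.** For an integer $z\in[0,Z)$, let $\mathrm{Sub}(c,a)$ subtract $a$ from $z$ if $z\ge c$. Start from

$$z=4^{d-\kappa}\langle u\rangle+F .\tag{1}$$

For $j=1,\dots,d-\kappa$, perform

$$\mathrm{Sub}(2w_j,\;w_j)\quad\text{and then}\quad\mathrm{Sub}\Big(w_j,\;w_j+\sum_{j\to i}w_i\Big),$$

where the sum is over the wires leaving node $j$.

We claim that before node $j$ is processed, the base-4 digits of $z$ in positions $1,\dots,j-1$ are zero. Moreover, the digit in each position $i\ge j$ is its initial value minus the number of wires into $i$ from processed nodes whose digit $\delta$ is nonzero.

This holds for $j=1$. If it holds for $j$, position $j$ contains $\delta_j$, and the later positions contribute less than $w_j$. If $\delta_j=0$, neither subtraction takes place. Otherwise the first leaves a $1$ in position $j$, and the second clears it and decrements the successors once per wire. No digit becomes negative, so the claim holds for $j+1$. At the end, $z=\langle C(u)\rangle$.

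**The orders.** Let $N\ge8Z^2$ be a power of two, and take $k=8N^3$ and $U=4N$. The reserve $x=N+1+z$ represents $z$. Every operation above has $1\le a,c<Z$.

Buying $a$ at reserve $x$ costs $P(x)=k/(x-a)-k/x$, which decreases in $x$. The difference $P(x-1)-P(x)$ is a sum of $a$ positive second differences of $\Phi$. Keeping one of them gives, for $N<x\le2N$,

$$P(x-1)-P(x)\ge\frac{2k}{x(x-1)(x-2)}>1 .$$

So the exact-output buy of $a$ with limit $b=\lceil P(N+1+c)\rceil$ succeeds exactly when $z\ge c$. It implements $\mathrm{Sub}(c,a)$.

The constants require only integer arithmetic, which is in NC. Since circuit evaluation is P-complete [5], this proves the P-hardness stated in §6.1, under NC reductions.

### D.2 Proof of Theorem 12

Take $N=8Z^2$, so $W=4d+5$. Consider the exact-output sell with $b=4N^2$ and limit $a=2N$. At reserve $N+v$, where $v=z+1\in[1,Z]$, we have

$$G(N+v)=\frac{2N(N+v)}{N-v}=2N+4v+\frac{4v^2}{N-v}.$$

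The last term lies in $(0,1]$, because $4Z^2\le N-Z$. So the order succeeds, and the new reserve is $2N+4z+5\le3N$.

For $0\le c<Z$, follow it with an exact-output buy of $N+4-c$ with limit $k$. This buy always succeeds and leaves the reserve at $N+1+4z+c$. The pair of orders thus maps $z$ to $4z+c$.

Start from $z=\langle u\rangle$ and apply $d-\kappa$ such pairs, with $c=F$ in the last and $c=0$ in the others. The value stays below $Z$ and reaches (1). The buys of §D.1 then produce $\langle C(u)\rangle$. Repeating this sequence of at most $4d$ orders $T$ times produces $\langle C^T(u)\rangle$.

The reserve of token B never falls below $k/(3N)=8N^2/3$. There are at most $dT$ sells, so $\rho\le\frac32dT$.

The block consists of $T$ copies of a sequence computable in time $\mathrm{poly}(s)$. An execution algorithm with the stated bounds, where we may assume $\eta<1$, would therefore compute $C^T(u)$ with polynomial work and depth

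$$T^{1-\eta}\,\mathrm{poly}(s,\log T)\le T^{1-\eta/2}\,\mathrm{poly}(s).$$

This contradicts Assumption 11. ∎

### D.3 Proof of Theorem 13

Let $\bar u$ be the bitwise complement of $u$. Apply §D.1 to the circuit that maps $\bar u$ to $C(u)$. Let $N$ be the least power of two that is at least $2^s\cdot8dTZ^2$, so $W=O(s+\log T)$. Both shards have $k=8N^3$, and their reserves are $N+1+z$ and $N+1+z'$.

Suppose $z=\langle u\rangle$ and $z'=0$. One iteration has three parts.

1. Sell $4^{d-\kappa}\langle1\cdots1\rangle+F<Z$ units to the second shard, by an exact-input order with limit $b=1$. It succeeds, because each unit fetches at least $k/(2N)^2>1$.
2. For $i=1,\dots,\kappa$, submit a split trade. Its first part implements $\mathrm{Sub}(4^{\kappa-i},4^{\kappa-i})$ on $z$. Its second part buys $4^{d-i}$ from the second shard with limit $k$, which always holds. The trade takes effect exactly when $u_i=1$. Afterwards $z=0$ and $z'=4^{d-\kappa}\langle\bar u\rangle+F$.
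3. Run the buys of §D.1 on the second shard, which gives $z'=\langle C(u)\rangle$.

The next iteration exchanges the roles of the shards. After $T$ iterations, one of them holds $\langle C^T(u)\rangle$.

An iteration has at most $2d$ trades, each for less than $Z$ units. The total is below $2dTZ<2^{-s}N$. Since $m=O(sT)$, an algorithm with depth $m^{1-\eta}\,\mathrm{poly}(W)$ and polynomial work contradicts Assumption 11 as in §D.2. ∎
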